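# The scree ceiling: distribution-free inference on missing factors when residuals are dependent in unknown clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample tests of factor models assume that the residuals are independent across assets, or across clusters named in advance. They can reject because a few firms are linked, so a rejection does not show that a factor is missing. We allow arbitrary dependence within *unknown* clusters. Our main theorem says that removing principal components of low leverage cannot push the spectrum below the noise level, apart from a small relative error. A scree plot and its leverage scores therefore give an upper confidence bound for the operator norm of the unobserved residuals, which we call the scree ceiling. The bound is nonasymptotic, needs only local exchangeability in time, and places no condition on the moments of the residuals or on the signal. It yields a test for missing factors, confidence intervals for their strengths, and lower confidence bounds for their number and for the size of the largest dependent cluster. For generic factors the ceiling is asymptotically exact, even with clusters of $p^{1-c}$ out of $p$ assets. In Gaussian white noise, the resulting polynomial-time test attains the detection threshold of an oracle that knows the law of the residuals.

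## 1 Introduction

### 1.1 Motivation and problem statement

Suppose that at times $t=1,\dots,T$ we observe the returns of $p$ assets,
$$Y_t=LX_t+\Theta_t+\epsilon_t\in\mathbb R^p. \tag{1.1}$$

- $L\in\mathbb R^{p\times k}$ holds known exposures. The factor returns $X_t$ are unobserved and unrestricted. Taking $k=0$ gives a purely statistical factor model.
- $\Theta\in\mathbb R^{T\times p}$, with rows $\Theta_t$, is the contribution of any factors that the model omits. It is an arbitrary fixed matrix. If it is random, all assumptions and conclusions are conditional on it.
- $\epsilon\in\mathbb R^{T\times p}$, with rows $\epsilon_t$, holds the residuals.

Spector, Barber, Hastie, Kahn and Candès (2024) introduced the mosaic permutation test of the hypothesis that $\Theta=0$ and the columns of $\epsilon$ are independent. Their test is exact and makes no parametric assumptions. Full independence, however, is more than a risk model needs. Since Chamberlain and Rothschild (1983), factor models have been expected to leave some dependence among competitors, suppliers and subsidiaries. We allow for this as follows.

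**Assumption 1 (Unknown clusters).** The assets can be partitioned into clusters of size at most $m$ such that the submatrices $\epsilon_{\cdot,C}$ are independent across clusters $C$.

The analyst chooses $m$ but does not know the partition. Let $\mathcal H_m$ be the hypothesis that $\Theta=0$ and Assumption 1 holds. Then $\mathcal H_1$ is the mosaic null. We ask three questions.

1. Can $\mathcal H_m$ be tested in finite samples without distributional assumptions?
2. Can we say how large a violation is? This is the first open problem listed by Spector et al. (2024).
3. How much power is lost by not knowing the clusters?

### 1.2 A motivating example

Spector et al. (2024) reject independence for financial stocks in a commercial risk model. On inspection, the correlations they find are fairly sparse. Three mortgage insurers, for instance, are strongly correlated with each other and only weakly with the other stocks examined. A p-value for $\mathcal H_1$ cannot distinguish such a group from a missing market-wide factor.

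An analyst who wants to make this distinction might look for a gap in the scree plot of the residuals (Cattell, 1966), and then check that the components above the gap are spread over many assets (Plerou et al., 2002). We prove that a version of this informal procedure has a distribution-free guarantee.

### 1.3 Contribution

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the centered least squares residuals, and let $E$ be the centered true residuals. Informally, our main result is:

> If no short period and no set of $m$ assets has much leverage on the top $r$ components, and no such block dominates what remains, then $\|E\|\le(1+o(1))\,\sigma_{r+1}$.

The best such bound over $r$ is the *scree ceiling* $\hat\tau$. It has three properties.

**1. Validity under unknown dependence.** The inequality $\|E\|\le\hat\tau$ holds with high probability at every sample size (Theorem 1). The residuals may be arbitrarily heavy-tailed and heterogeneous, and their law may change between batches of time. The matrix $\Theta$ may have any rank and any strength.

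**2. Confidence statements about severity.** The ceiling gives a test of $\mathcal H_m$ and simultaneous intervals for the strengths of all missing factors. It also gives lower bounds on their number and on the size of the largest cluster (Corollary 1).

**3. No first-order loss of power.** For generic missing factors, $\hat\tau/\|E\|\to1$ (Theorem 2). In Gaussian white noise the test succeeds down to the information-theoretic threshold, while remaining valid for every partition into clusters of size $p^{1-c}$ (Corollary 2). The computation consists of one singular value decomposition and sorting.

The universal constant in Theorem 1 is very conservative. Section 4.1 gives a less efficient test with small explicit constants.

### 1.4 Related literature

Methods for approximate factor models are mostly asymptotic. They include information criteria (Bai and Ng, 2002), covariance thresholding (Fan, Liao and Mincheva, 2013), exponents of cross-sectional dependence (Bailey, Kapetanios and Pesaran, 2016), and criteria that use eigenvectors to handle local factors (Freyaldenhoven, 2022). Gagliardini, Ossola and Scaillet (2019) address our question directly. Their selection rule is consistent when the omitted factor is strong. Farnè (2026) measures the distance from a covariance matrix to models with sparse links, and converts a given error bound for a covariance estimate into confidence statements.

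Our work differs from its closest predecessors in two ways.

- Onatski (2009, 2010) and Donoho, Gavish and Romanov (2023) also calibrate against the bulk of the spectrum and allow correlated noise. Their guarantees are asymptotic, and their assumptions exclude outliers in the noise spectrum. Our noise may have outliers. We prove that they are visible in the leverage scores.
- Randomization methods need to know which residuals are independent. This includes parallel analysis (Dobriban, 2020; Hong, Sheng and Dobriban, 2020), the mosaic test, and its extension to known clusters (Spector, Barber and Candès, 2025). We neither know nor estimate the clusters.

The proof uses the matrix concentration theory of Bandeira, Boedihardjo and van Handel (2023) and Brailovskaya and van Handel (2024), together with a formula of Lehner (1999). Those results bound a norm in terms of the covariance structure, which is unknown here. Our contribution is to replace that input by observed leverage scores. The function $\omega$ used for this purpose is modeled on the subordination function of free probability (Biane, 1998). Alt, Erdős and Krüger (2020) give a related link between spectral gaps and the matrix Dyson equation.

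### 1.5 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Let $P$ be the projection onto the column space of $L$, let $H=I-P$, and let $h=\max_jP_{jj}$. The *dilation* of a $T\times p$ matrix $Q$ is the symmetric matrix $\begin{pmatrix}0&Q\\Q^\top&0\end{pmatrix}$ of dimension $d=T+p$. For a square matrix, $\operatorname{Im}Q=(Q-Q^*)/2\mathrm i$.

## 2 Why default methods do not apply

### 2.1 No useful permutations are left

When $m\ge2$, any two assets might have identical residuals. A permutation scheme that preserves every law in $\mathcal H_m$ must therefore reorder all assets in the same way. Such a permutation leaves the singular values unchanged.

Estimating the clusters first is also problematic. A cluster whose correlations are all of order $1/m$ can produce an outlying eigenvalue. If $m\gg\sqrt T$, each of these correlations is far smaller than its sampling error.

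### 2.2 A spectral gap is not enough

A shock shared by one cluster creates an arbitrarily large gap under $\mathcal H_m$. Eigenvectors must therefore play a role.

It is not obvious that they suffice. Let $A$ be the adjacency matrix of a non-bipartite $q$-regular Ramanujan graph, and let $0<\theta<\sqrt q/2$. The covariance matrix $I+\theta A/q$ links each asset to only $q$ others. Yet it has the eigenvalue $1+\theta$ with a perfectly flat eigenvector, and its other eigenvalues lie within $2\theta/\sqrt q$ of one. A sparse network can thus imitate a factor. We show that independent clusters cannot, even in a sample with $T$ comparable to $p$.

## 3 Methodology

### 3.1 Main idea

This subsection is an informal outline for $k=0$. The proof is in Appendix A.

Let $N$ be the dilation of the noise, and put $\mathcal S[Q]=\mathbb E[NQN]$. Up to a small error, every positive definite matrix $Z$ certifies the bound
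$$\|N\|\le\lambda_{\max}\big(Z^{-1}+\mathcal S[Z]\big). \tag{3.1}$$
We cannot evaluate (3.1), because $\mathcal S$ is unknown. Instead we prove that a good certificate exists whenever the components above some level $\tau$ have low leverage.

For $x>\tau$, take the resolvent of the dilated data at $x$ and discard the components above $\tau$. Take expectations, and keep only the diagonal blocks indexed by time batches and true clusters. Call the result $Z(x)$. It is positive definite. Because the discarded components have low leverage, $Z$ inherits a differential inequality from the Dyson equation:
$$\omega'(x)\succeq I,\qquad\text{where }\ \omega(x)=Z(x)^{-1}+\mathcal S[Z(x)].$$
The signal $\Theta$ does not appear in this inequality. Since $\omega(x)\approx xI$ for large $x$, integrating downward gives $\omega(x)\preceq xI$ for $x$ just above $\tau$. Then (3.1) shows that $\|N\|$ is at most about $\tau$.

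### 3.2 The scree ceiling

Divide time into known batches $B$, each of length $n\ge2$.

**Assumption 2 (Local exchangeability).** Permuting the rows of $\epsilon$ within batches does not change its law.

When $m=1$, this is the exchangeability assumption of Spector et al. (2024) for their default tiling.

Let $J\in\mathbb R^{T\times T}$ subtract batch means, and let $\mathbf Y$ have rows $Y_t$. Define
$$R=J\mathbf YH,\qquad E=J\epsilon,\qquad\bar\Theta=J\Theta H .$$
Then $R=\bar\Theta+EH$ is observed and does not involve the $X_t$.

---

**Algorithm 1: The scree ceiling.**

**Inputs:** $\mathbf Y$, $L$, the batches, a cluster size $m$, a level $\alpha\in(0,\frac12]$ and a tolerance $\kappa\in(0,\frac12]$.

*Step 1.* Compute the singular value decomposition $R=\sum_i\sigma_iu_iv_i^\top$, with $\sigma_i=0$ beyond the rank. Put $R^{(r)}=\sum_{i>r}\sigma_iu_iv_i^\top$.

*Step 2.* For $0\le r\le\operatorname{rank}R$, compute
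$$\mathrm{lev}_r=\max\Big\{\max_B\sum_{t\in B}\sum_{i\le r}u_{it}^2,\ \ \max_{|C|\le m}\sum_{j\in C}\Big(P_{jj}+\sum_{i\le r}v_{ij}^2\Big)\Big\},$$
$$\mathrm{tile}_r=\max_B\max_{|C|\le m}\big\|R^{(r)}_{B,C}\big\|_F .$$
Here $C$ ranges over all sets of at most $m$ assets, so each maximum is found by sorting.

*Step 3.* Put $\ell=\log(4d/\alpha)$ and $\delta=c_\kappa\alpha^2/\ell^6$. Return
$$\hat\tau=(1+\kappa)\min_{r:\ \mathrm{lev}_r\le\delta}\ \max\big\{\sigma_{r+1},\ \mathrm{tile}_r/\sqrt\delta\big\},$$
with $\hat\tau=\infty$ if no $r$ qualifies.

---

**Theorem 1.** There is a constant $c_\kappa>0$, depending only on $\kappa$, with the following property. Under Assumptions 1 and 2, for all $T,p,n,m,L$ and $\Theta$,
$$\mathbb P\big(\|E\|>\hat\tau\big)\le\alpha+\frac2n\,\mathbb 1\{\bar\Theta\ne0\}.$$

**Remark 1.** The proof gives $c_\kappa=c_0\kappa^{230}$ with $c_0$ universal. We have not tried to optimize it. Any smaller $\delta$ is also valid, because $\hat\tau$ can only increase when $\delta$ decreases.

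### 3.3 Tests and confidence intervals

**Corollary 1.** Suppose Assumption 2 holds.

(a) The test that rejects $\mathcal H_m$ when $\sigma_1>\hat\tau$ has level $\alpha$.

(b) Under Assumption 1, with probability at least $1-\alpha-2/n$,
$$|\sigma_i-\sigma_i(\bar\Theta)|\le\hat\tau\ \text{ for all }i,\qquad\text{and}\qquad\operatorname{rank}\Theta\ge\#\{i:\sigma_i>\hat\tau\}.$$

(c) Suppose $\Theta=0$, and let $m^*$ be the smallest $m$ for which Assumption 1 holds. Let $\hat m$ be the smallest $m$ that the test in (a) does not reject. Then $\mathbb P(m^*\ge\hat m)\ge1-\alpha$.

Parts (a) and (b) follow from Theorem 1 and Weyl's inequality, since $\|R-\bar\Theta\|\le\|E\|$. Part (c) is (a) applied at $m^*$.

Parts (b) and (c) measure severity in different ways. The first bounds the risk carried by omitted factors. The second counts all unexplained dependence as part of the residuals, and bounds from below the number of assets that it ties together.

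## 4 Extensions and limits

### 4.1 A p-value with explicit constants

Sample splitting gives a simpler test. Use the least squares residuals in some of the batches to choose a candidate exposure $w$, by any method, with $Hw=w$ and $\|w\|=1$. Within the remaining batches, form disjoint pairs of periods. Let $D$ have one row $Y_t-Y_{t'}$ for each pair.

Put $P_w=P+ww^\top$, and let $\Lambda_m$ be the sum of the $m$ largest diagonal entries of $P_w$. Define
$$S=1-\frac{\|D(I-P_w)\|^2}{\|DH\|^2},$$
with $S=0$ if $DH=0$. This is the proportional fall in the top out-of-sample eigenvalue when $w$ is added to the model.

**Proposition 1.** Under Assumption 2, $\min\{1,\sqrt2\,e^{-S/(4\Lambda_m)}\}$ is a valid p-value for $\mathcal H_m$.

This test needs the factor to stand out in the held-out differences alone. It therefore uses the data less efficiently than Algorithm 1.

### 4.2 Two features that cannot be removed

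*The leverage of the known exposures must enter.* Let $|C|=m\le p/2$ and $L=\mathbf 1_C-(m/p)\mathbf 1$, so that $h\le1/m$. For any i.i.d. sequence $z_t$,
$$z_t(m/p)\mathbf 1=z_t\mathbf 1_C-Lz_t .$$
A missing factor that loads equally on all assets, however strong, then gives the same data as a shock to the single cluster $C$.

*The term of order $1/n$ is necessary.* Let $\epsilon$ vanish except for one entry equal to one, placed for a fixed asset at a uniformly random time in the first batch. Let $\Theta$ be the negative of one of these $n$ configurations, and let $X_t=0$. With probability $1/n$ we observe $\mathbf Y=0$ although $E\ne0$. Any upper bound that vanishes on zero data fails on this event.

## 5 Does not knowing the clusters cost power?

We compare $\hat\tau$ with an oracle that is told $\|E\|$. Let $p/T\to\gamma\in(0,\infty)$, let $n\to\infty$ with $n=p^{o(1)}$, and take $\alpha=\kappa=1/\log p$.

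We consider missing factors of the form $\Theta=F\Psi V^\top$, where $F\in\mathbb R^{T\times r_0}$, $V\in\mathbb R^{p\times r_0}$, and $r_0$ is fixed. The entries of $F$ and $V$ are independent of each other and of $\epsilon$. They have mean zero, variance one and bounded sub-Gaussian norm. The deterministic matrix $\Psi$ is arbitrary and may vary with $p$, so strong and weak factors can coexist.

**Theorem 2.** In this setting, suppose Assumptions 1 and 2 hold. Suppose that for some $c>0$,
$$m\le p^{1-c},\qquad mh\le p^{-c},\qquad\mathbb P\Big(m\max_{t,j}E_{tj}^2<p^{-c}\|E\|^2\Big)\to1 .$$
Then $\hat\tau/\|E\|\to1$ in probability.

The last condition only prevents single observations from dominating. For example, it holds if the residuals have bounded $q$th moments, $\|E\|^2$ is at least of order $p$, and $m\le p^{1-4/q-2c}$. Nothing is assumed about the dependence within clusters.

Every component that exceeds the noise level by a fixed proportion is therefore detected. In Gaussian white noise, no method has a lower threshold.

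**Corollary 2.** Keep the conditions on $\gamma,n,m,h,\alpha$ and $\kappa$. Let the entries of $\epsilon$ be i.i.d. standard normal. Let $\Theta=\sqrt{\theta/p}\,zw^\top$, where $z\sim\mathcal N(0,I_T)$ and $w$ is uniform on $\{\pm1\}^p$, independently of each other and of $\epsilon$.

(a) If $\theta>\sqrt\gamma$, the test in Corollary 1(a) has power tending to one. Its false positive rate is at most $1/\log p$ over all laws in $\mathcal H_m$ that satisfy Assumption 2.

(b) If $\theta<\sqrt\gamma$ and $X_t=0$, every test whose false positive rate tends to zero under i.i.d. standard normal residuals has power tending to zero.

The value $\sqrt\gamma$ is the threshold of Baik, Ben Arous and Péché (2005). Impossibility below it is well known (Onatski, Moreira and Hallin, 2013; Perry et al., 2018), and we include a short proof of (b) for completeness. Part (a) shows that this threshold survives when the null is enlarged from one Gaussian law to all of $\mathcal H_m$.

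## 6 Discussion

Unknown clusters can distort the spectrum of the residuals, but they cannot create outlying components of low leverage. This fact is enough for distribution-free tests and confidence intervals, with no first-order loss against an oracle that knows the noise level. Several questions remain open.

- *Constants.* Algorithm 1, with the constant proved here, is too conservative at realistic sample sizes. A sharp form of Theorem 1 would be useful.
- *Short panels.* Theorem 1 holds for all $T$ and $p$, but our power results assume that they are comparable.
- *Changing exposures.* We take $L$ to be constant over the window. Changing exposures can be handled by projecting out their joint span, at the cost of higher leverage.
- *Beyond principal components.* For colored or non-Gaussian noise, an oracle can do better by transforming the data first. Theorem 2 matches the oracle for the untransformed data only.

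## A Proofs

In Sections A.1 and A.2, $K$ denotes a universal constant that may change from line to line.

### A.1 Results from the literature

Let $N=\sum_eA_e$ be a sum of independent, mean-zero, real symmetric $d\times d$ matrices. Suppose that
$$\|A_e\|\le b,\qquad\operatorname{Var}\operatorname{tr}(QN)\le2b^2\|Q\|_F^2\quad\text{for all real }Q. \tag{A.1}$$
Define
$$\mathcal S[Q]=\mathbb E[NQN],\qquad\nu=\|\mathcal S[I]\|^{1/2},\qquad s=\inf_{Z\succ0}\lambda_{\max}\big(Z^{-1}+\mathcal S[Z]\big).$$
The map $\mathcal S$ preserves positivity and satisfies $\|\mathcal S[Q]\|\le\nu^2\|Q\|$. By Lehner (1999), $s$ is the norm of the free model associated with $N$. In particular, $\nu\le s\le2\nu$. Let $\ell\ge\log(4d)$.

**(F1)** $\mathbb P\big(\|N\|>K(\nu\sqrt\ell+b\ell)\big)\le2de^{-\ell}$. Consequently $\mathbb E\|N\|^2\le K(\nu+b)^2\ell^2$.

**(F2)** If $s=1$ and $b\ell^2\le1$, then $\mathbb P\big(\|N\|>1+K(b\ell^2)^{1/3}\big)\le2de^{-\ell}$.

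**(F3)** Suppose $\nu\le1$ and $b\ell^2\le1$. Let $A_0$ be any fixed real symmetric matrix, and let $\zeta\in\mathbb C$ have imaginary part $\eta\in(0,1]$. There is a matrix $\Gamma$ with $\|\Gamma\|\le1/\eta$ and $\operatorname{Im}\Gamma\preceq0$ such that
$$(\zeta-A_0-\mathcal S[\Gamma])\Gamma=I,\qquad\big\|\mathbb E(\zeta-A_0-N)^{-1}-\Gamma\big\|\le Kb/\eta^5 .$$

(F1) is the matrix Bernstein inequality (Tropp, 2012).

(F2) and (F3) combine two comparisons, each of which is available for both the spectrum and the expected resolvent. Brailovskaya and van Handel (2024, Section 2) compare $N$ with a Gaussian matrix. Bandeira, Boedihardjo and van Handel (2023, Section 2) compare that Gaussian matrix with the free model. In their notation, (A.1) gives $R\le b$ and $\sigma_*\le v\le\sqrt2\,b$, and $\sigma=\nu$. The two resolvent errors are at most $K(b\nu^2+b^3\log d)/\eta^4$ and $Kb^2\nu^2/\eta^5$. The matrix $\Gamma$ is the expected resolvent of the free model, and its equation is in Haagerup and Thorbjørnsen (2005).

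### A.2 Proof of Theorem 1

Step 1 reduces the problem to a matrix with independent tiles. Steps 2–5 treat the case in which all tiles are small, and Step 6 treats the other case. Put
$$\mu=c_1\kappa,\qquad\beta=\mu^{115}\alpha/\ell^2,\qquad\delta=c_2\beta^2/\ell^2,$$
where $c_1$ and $c_2$ are sufficiently small universal constants. The constants $K$ do not depend on them. Note that $2de^{-\ell}=\alpha/2$.

**Step 1: Independent tiles.** A *tile* is a pair $e=(B,C)$ consisting of a batch and a true cluster. The law of each cluster is invariant under permutations within batches, and the clusters are independent. So the law of $\epsilon$ is unchanged if the rows of every tile are permuted separately.

It therefore suffices to treat the case $E_e=\pi_e\bar E_e$. Here the $\bar E_e$ are fixed matrices with centered columns, and the $\pi_e$ are independent uniform permutation matrices. The tiles are then independent and have mean zero. Put $b=\max_e\|\bar E_e\|$. We may assume $b>0$.

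The variance formula for permutation statistics (Hoeffding, 1951) gives, for any fixed $Q$ of the same shape as the tile,
$$\mathbb E\big[\operatorname{tr}(Q^\top E_e)^2\big]\le\frac{\|\bar E_eQ^\top\|_F^2}{n-1}\le\frac{b^2\|Q\|_F^2}{n-1}. \tag{A.2}$$
Let $N=\sum_eA_e$ be the dilation of $E$, split into tiles. By (A.2), it satisfies (A.1).

The batches and the true clusters partition the $d$ coordinates into *blocks*. Let $\mathcal D$ be the map that keeps the diagonal blocks of a matrix and sets the rest to zero. It preserves positivity and does not increase the operator norm. We claim that $\mathcal S[\mathcal DQ]$ is block diagonal and that
$$\|\mathcal S[Q]-\mathcal S[\mathcal DQ]\|\le Kb\nu\|Q\| . \tag{A.3}$$

To see this, write $\mathcal S[Q]=\sum_e\mathbb E[A_eQA_e]$. The matrix $A_eQA_e$ has diagonal blocks $E_eQ_{CC}E_e^\top$ and $E_e^\top Q_{BB}E_e$. Its off-diagonal blocks are $E_eQ_{CB}E_e$ and $E_e^\top Q_{BC}E_e^\top$, and only these contribute to the difference in (A.3). For real $Q$ and unit vectors $u\in\mathbb R^T$ and $a\in\mathbb R^p$, Cauchy–Schwarz gives
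$$\Big|\sum_e\mathbb E\,u_B^\top E_eQ_{CB}E_ea_C\Big|^2\le\sum_e\mathbb E\|u_B^\top E_eQ_{CB}\|^2\ \cdot\ \sum_e\mathbb E\|E_ea_C\|^2 .$$
The second factor equals $\mathbb E\|Ea\|^2\le\nu^2$. By (A.2), the first is at most
$$\frac{b^2}{n-1}\sum_B\|u_B\|^2\sum_C\|Q_{CB}\|_F^2\le\frac{n}{n-1}\,b^2\|Q\|^2 .$$
The other off-diagonal block is treated in the same way, and a complex $Q$ is split into its entrywise real and imaginary parts. This proves (A.3).

Finally, let $A_0$ and $M$ be the dilations of $\bar\Theta$ and $R$, and let $\Pi=I_T\oplus H$. Then $M=\Pi(A_0+N)\Pi$. Define
$$G(\zeta)=\Pi(\zeta-M)^{-1}\Pi .$$
If $N$ is replaced by $N+\Delta$, the new matrix $G'$ satisfies
$$G'-G=G'\Delta G=G\Delta G+G\Delta G'\Delta G. \tag{A.4}$$

**Step 2: The failure event when tiles are small.** In Steps 2–5, assume $b\le\beta s$ and rescale so that $s=1$. Then $\nu\le1$.

By (F2), $\|E\|\le1+\kappa/4$ except with probability $\alpha/2$. Suppose this holds and $\|E\|>\hat\tau$. Then some $r$ has $\mathrm{lev}_r\le\delta$ and
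$$\sigma_{r+1}\le\frac{1+\kappa/4}{1+\kappa}\le\tau:=1-\kappa/2 .$$

Define a measure with values in the block-diagonal positive semidefinite matrices by $\rho(U)=\mathcal D[\Pi\,\mathbb 1_U(M)\,\Pi]$ for $U\subset\mathbb R$. It satisfies $\rho(\mathbb R)\preceq I$. It is symmetric about zero because $M$ is a dilation.

Let $a$ be a unit vector supported in one block. Then $1-a^\top\rho([-\tau,\tau])a$ equals
$$\sum_{\sigma_i>\tau}\langle a,u_i\rangle^2\qquad\text{or}\qquad\|Pa\|^2+\sum_{\sigma_i>\tau}\langle a,v_i\rangle^2,$$
according to whether the block is a batch or a cluster. Both are at most $\mathrm{lev}_r$ when $\sigma_{r+1}\le\tau$. So it suffices to show that the event
$$\mathcal E=\big\{\rho([-\tau,\tau])\succeq(1-\delta)I\big\}$$
has probability at most $\alpha/2$. Suppose for contradiction that $\mathbb P(\mathcal E)>\alpha/2$.

**Step 3: From the event to the mean.** Let $\bar\rho=\mathbb E\rho$ and $\tau'=\tau+2\mu$. We show that
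$$\bar\rho([-\tau',\tau'])\succeq(1-K\mu^{28})I. \tag{A.5}$$

Fix a real unit vector $a$ and a point $\zeta$ with imaginary part $\eta\in(0,1]$. Put $y=G(\zeta)a$, so that $\|y\|\le1/\eta$. Let $N'=\sum_eA_e'$ be an independent copy of $N$, and put $\Delta_e=A_e'-A_e$. By (A.4), resampling the tile $e=(B,C)$ changes $a^\top G(\zeta)a$ by at most
$$4b\|y_B\|\|y_C\|+2b\eta^{-2}\|\Delta_ey\| .$$
Since $\sum_e\Delta_e^2=\mathcal D[(N'-N)^2]$, we have $\sum_e\|\Delta_ey\|^2\le\|N'-N\|^2/\eta^2$. The Efron–Stein inequality and (F1) now give
$$\operatorname{Var}\big(a^\top G(\zeta)a\big)\le Kb^2\ell^2/\eta^6. \tag{A.6}$$

Put $\eta_0=\mu^{29}$ and
$$f(x)=\frac1\pi\int_{-\tau-\mu}^{\tau+\mu}\frac{\eta_0\,dt}{(x-t)^2+\eta_0^2}.$$
Then $0\le f\le1$. Moreover $f\ge1-\mu^{28}$ on $[-\tau,\tau]$, and $f\le\mu^{28}$ outside $[-\tau',\tau']$.

Take $a$ supported in one block, and let
$$\xi=\int f\,d(a^\top\rho\,a)=-\frac1\pi\int_{-\tau-\mu}^{\tau+\mu}\operatorname{Im}\,a^\top G(t+\mathrm i\eta_0)a\,dt .$$
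By (A.6), the standard deviation of $\xi$ is at most $Kb\ell/\eta_0^3\le K\alpha\mu^{28}$. On $\mathcal E$ we have $\xi\ge1-2\mu^{28}$. Since $\mathbb P(\mathcal E)>\alpha/2$, Chebyshev's inequality forces $\mathbb E\xi\ge1-K\mu^{28}$. On the other hand, $\mathbb E\xi\le a^\top\bar\rho([-\tau',\tau'])a+\mu^{28}$. As $\bar\rho$ is block diagonal, (A.5) follows.

**Step 4: A differential inequality.** For $x\in[\tau'+\mu,1/\mu]$ and $j=1,2$, define
$$Z_j(x)=\int_{[-\tau',\tau']}\frac{\bar\rho(dt)}{(x-t)^j}.$$
Then $\|Z_j\|\le\mu^{-j}$ and $Z_1'=-Z_2$. By the symmetry of $\bar\rho$ and (A.5),
$$Z_1(x)=\int_{[-\tau',\tau']}\frac{x\,\bar\rho(dt)}{x^2-t^2}\succeq\frac{1-K\mu^{28}}{x}\,I\succeq\frac\mu2I. \tag{A.7}$$

Put $\eta=\mu^{10}$ and $\zeta=x+\mathrm i\eta$. Apply (F3) to $\Pi N\Pi$ on the range of $\Pi$. This is allowed because compression preserves (A.1) and does not increase $\nu$. Extending $\Gamma$ by zero, we obtain
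$$\Pi(\zeta-A_0-\mathcal S[\Gamma])\Gamma=\Pi,\qquad\|\Gamma-\mathbb EG(\zeta)\|\le Kb/\eta^5 .$$
Multiply the first identity on the left by $\Gamma^*$ and take imaginary parts. The term containing $A_0$ is Hermitian and drops out. With $W=-\operatorname{Im}\Gamma/\eta\succeq0$, we get
$$W=\Gamma^*(I+\mathcal S[W])\Gamma .$$

By (A.3), replacing $\mathcal S[W]$ with $\mathcal S[\mathcal DW]$ changes the right side by at most $Kb/\eta^4$ in norm. Also, for a block-diagonal $Q\succeq0$ and a block $i$,
$$(\Gamma^*Q\Gamma)_{ii}=\sum_j\Gamma_{ji}^*Q_{jj}\Gamma_{ji}\succeq\Gamma_{ii}^*Q_{ii}\Gamma_{ii}.$$
Taking $Q=I+\mathcal S[\mathcal DW]$ gives
$$\mathcal DW\succeq(\mathcal D\Gamma)^*\big(I+\mathcal S[\mathcal DW]\big)(\mathcal D\Gamma)-Kb\eta^{-4}I. \tag{A.8}$$

Now $\mathcal D\,\mathbb EG(\zeta)=\int(\zeta-t)^{-1}\bar\rho(dt)$. By (A.5), the mass of $\bar\rho$ outside $[-\tau',\tau']$ has norm at most $K\mu^{28}$. Hence
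$$\|\mathcal D\Gamma-Z_1\|\le\frac{\eta}{\mu^2}+\frac{K\mu^{28}}{\eta}+\frac{Kb}{\eta^5}\le K\mu^8,$$
$$\|\mathcal DW-Z_2\|\le\frac{\eta^2}{\mu^4}+\frac{K\mu^{28}}{\eta^2}+\frac{Kb}{\eta^6}\le K\mu^8 .$$
Substituting these into (A.8) and using $\|Z_j\|\le\mu^{-j}$ yields
$$Z_2\succeq Z_1\big(I+\mathcal S[Z_2]\big)Z_1-K\mu^5I .$$

Define $\omega(x)=Z_1(x)^{-1}+\mathcal S[Z_1(x)]$. Conjugate the last display by $Z_1^{-1}$, whose norm is at most $2/\mu$ by (A.7). This gives
$$\omega'(x)=Z_1^{-1}Z_2Z_1^{-1}-\mathcal S[Z_2]\succeq(1-K\mu^3)I. \tag{A.9}$$

**Step 5: The certificate.** At $x=1/\mu$ we have $\|Z_1\|\le2\mu$. Together with (A.7), this gives $\omega(1/\mu)\preceq(1/\mu+K\mu)I$. Integrating (A.9) down to $\tau'+\mu=\tau+3\mu$, we find
$$\omega(\tau+3\mu)\preceq(\tau+K\mu)I .$$
The matrix $Z_1(\tau+3\mu)$ is positive definite, so it is admissible in the definition of $s$. Therefore
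$$1=s\le1-\kappa/2+Kc_1\kappa .$$
This is false when $c_1$ is small enough. Thus $\mathbb P(\mathcal E)\le\alpha/2$, and $\mathbb P(\|E\|>\hat\tau)\le\alpha$ whenever $b\le\beta s$.

**Step 6: A large tile.** Now suppose $b>\beta s$. Since $\nu\le s$, (F1) gives $\|E\|\le K_1\ell b/\beta$ except with probability $\alpha/2$, for a universal $K_1$. Rescale so that $K_1\ell b/\beta=1$. Then $\sqrt\delta=K_1\sqrt{c_2}\,b$.

If $\hat\tau<\|E\|\le1$, the following event occurs:
$$\mathcal E'=\big\{\text{for some }r:\ \ \sigma_{r+1}\le1,\ \ \mathrm{tile}_r\le\sqrt\delta,\ \ \mathrm{lev}_r\le\delta\big\}.$$
Choose a tile $e=(B,C)$ and unit vectors $a,y$ with $\bar E_ea=by$. The entries of $y$ sum to zero.

*General $\bar\Theta$.* Take $\zeta=\mathrm i/\sqrt\delta$. The two diagonal parts of $\zeta G(\zeta)$ are
$$I-\sum_i\frac{\delta\sigma_i^2}{1+\delta\sigma_i^2}u_iu_i^\top\qquad\text{and}\qquad I-P-\sum_i\frac{\delta\sigma_i^2}{1+\delta\sigma_i^2}v_iv_i^\top,$$
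and its upper off-diagonal part is
$$-\mathrm i\sum_i\frac{\sqrt\delta\,\sigma_i}{1+\delta\sigma_i^2}u_iv_i^\top .$$

Let $G_e$ be the restriction of $G(\zeta)$ to the coordinates in $B\cup C$, and suppose $\mathcal E'$ occurs. After this restriction, $P$ and the terms with $i\le r$ contribute at most $K\delta$ in norm, because $\mathrm{lev}_r\le\delta$. The terms with $i>r$ contribute at most $\delta$ to the diagonal parts, and at most $\sqrt\delta\,\mathrm{tile}_r+\delta^{3/2}$ to the off-diagonal part. Hence $\|\zeta G_e-I\|\le K\delta$, and so
$$\|G_e^{-1}-\zeta I\|\le K\sqrt\delta .$$

Fix the permutations of all other tiles. Suppose that two values $\pi$ and $\pi'$ of $\pi_e$ both lead to $\mathcal E'$. Let $\Delta$ be the dilation of $(\pi'-\pi)\bar E_e$, which is supported on $B\cup C$. By (A.4), $G_e'-G_e=G_e'\Delta G_e$. Therefore
$$\|\Delta\|=\|G_e^{-1}-(G_e')^{-1}\|\le K\sqrt\delta\le b/2$$
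when $c_2$ is small enough. It follows that $\|\pi y-\pi'y\|\le1/2$, that is, $\langle\pi y,\pi'y\rangle\ge7/8$.

For fixed $\pi'$ and uniform $\pi$, this inner product has mean zero and variance $1/(n-1)$. Cantelli's inequality gives
$$\mathbb P(\mathcal E')\le\frac{1}{1+(7/8)^2(n-1)}\le\frac2n .$$

*The case $\bar\Theta=0$.* We may assume $\operatorname{tr}P_{CC}\le\delta$, since otherwise $\hat\tau=\infty$. On $\mathcal E'\cap\{\|E\|\le1\}$ we have $\sigma_1\le1$, and hence
$$\|R_{B,C}\|\le\sqrt\delta+\delta<b/2 .$$
Extend $a$ by zeros to $\mathbb R^p$. Since $R=E-EP$,
$$\|R_{B,C}\|\ge(\pi_ey)^\top R_{B,\cdot}\,a=b-\sum_{C'}(\pi_ey)^\top E_{B,C'}(Pa)_{C'} ,$$
where $C'$ runs over the true clusters. The term indexed by $C'$ is at most $b\|(Pa)_{C'}\|$ in absolute value. Given $\pi_e$, the term with $C'=C$ is constant, and the others are independent with mean zero. The sum therefore has second moment at most $b^2\|Pa\|^2\le b^2\delta$. Thus
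$$\mathbb P(\|R_{B,C}\|<b/2)\le4\delta\le\alpha/2 .$$

In both cases, adding the probability $\alpha/2$ from (F1) completes the proof. ∎

### A.3 Proof of Theorem 2

Theorem 1 gives $\hat\tau\ge\|E\|$ with probability tending to one. For the reverse bound, condition on $\epsilon$ and rescale so that $\|E\|=1$. All statements below hold with probability tending to one.

Let $r$ be the number of singular values of $R$ that exceed $1+\kappa$. By Weyl's inequality, $r\le r_0$. Since $1/\delta$ is at most a power of $\log p$, it suffices to prove
$$\mathrm{lev}_r\le p^{-c+o(1)},\qquad\mathrm{tile}_r^2\le p^{-c+o(1)}. \tag{A.10}$$
Indeed, (A.10) implies $\hat\tau\le(1+\kappa)^2$.

**Step 1: Leverage.** Write $M=A_0+N_\Pi$ with $N_\Pi=\Pi N\Pi$, so that $\|N_\Pi\|\le1$. Let $x$ be a unit eigenvector of $M$ with eigenvalue $\lambda>1+\kappa$. Then
$$x=\sum_{j\ge0}(N_\Pi/\lambda)^jy,\qquad\text{where }\ y=A_0x/\lambda=x-N_\Pi x/\lambda\ \text{ and }\ \|y\|\le2 .$$

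The vector $y$ lies in the span of the $2r_0$ columns of $JF$ and $HV$, padded with zeros. Since $n\to\infty$ and $\operatorname{tr}P\le hp=o(p)$, both $F^\top JF/T$ and $V^\top HV/p$ tend to the identity. So $y$ is a combination of these columns with coefficients of order at most $p^{-1/2}$.

Let $g$ be one of these columns. Each coordinate of $N_\Pi^jg$ is a linear form in independent sub-Gaussian variables, with coefficient vector of norm at most one. A union bound gives $\|N_\Pi^jg\|_\infty=O(\sqrt{\log p})$ simultaneously for all $g$ and all $j\le p$. The terms with $j>p$ have total norm at most $2(1+\kappa)^{-p}/\kappa$. Thus
$$\|x\|_\infty=O\big(\kappa^{-1}\sqrt{\log p/p}\big)=p^{-1/2+o(1)} .$$
Applying this to $x=(u_i,v_i)/\sqrt2$ for $i\le r$ gives
$$\mathrm{lev}_r\le mh+(m+n)p^{-1+o(1)}\le p^{-c+o(1)} .$$

**Step 2: Tiles.** Put $Q_1=\sum_{i\le r}u_iu_i^\top$ and $Q_2=P+\sum_{i\le r}v_iv_i^\top$. Then
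$$R^{(r)}=(I-Q_1)E(I-Q_2)+(I-Q_1)\bar\Theta(I-Q_2).$$
Fix a batch $B$ and a set $C$ of at most $m$ assets. On $B\times C$, the first term has Frobenius norm at most $\|E_{B,C}\|_F+2\sqrt{\mathrm{lev}_r}$. By hypothesis, $\|E_{B,C}\|_F^2\le np^{-c}$.

For the second term, note that $\|\bar\Theta(I-Q_2)\|\le\sigma_{r+1}+\|E\|\le3$. The columns of this matrix lie in the range of the projection $Q_F$ onto the columns of $JF$. So on $B\times C$ the second term has Frobenius norm at most
$$3\big(\|(Q_F)_{B,\cdot}\|_F+\sqrt{\mathrm{lev}_r}\big).$$
The bounds in Step 1 with $j=0$ give $\|(Q_F)_{B,\cdot}\|_F^2=O(n\log p/p)$. This proves (A.10). ∎

### A.4 Proof of Corollary 2

(a) The hypotheses of Theorem 2 hold after decreasing $c$, and $\|E\|^2/T\to(1+\sqrt\gamma)^2$.

Express $R$ in orthonormal bases for the ranges of $J$ and $H$. Given $w$, it has $(1-o(1))T$ independent Gaussian rows of dimension $(1-o(1))p$. Their covariance is the identity plus one spike of size $\theta\|Hw\|^2/p\to\theta$. For such a sample with $\theta>\sqrt\gamma$, the top sample eigenvalue converges to $(1+\theta)(1+\gamma/\theta)$ (Baik and Silverstein, 2006). This limit exceeds $(1+\sqrt\gamma)^2$, so $\mathbb P(\sigma_1>\hat\tau)\to1$. The level follows from Corollary 1(a).

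(b) Choose $a>1$ with $a\theta^2<\gamma$. Condition the prior on $\|z\|^2\le aT$, which changes the alternative by $o(1)$ in total variation. Let $(z',w')$ be an independent copy of $(z,w)$. The second moment of the likelihood ratio under the null is
$$\mathbb E\exp\Big(\frac\theta p\langle z,z'\rangle\langle w,w'\rangle\Big)\le\mathbb E\exp\Big(\frac{\theta^2\langle z,z'\rangle^2}{2p}\Big)\le(1+o(1))\Big(1-\frac{a\theta^2T}{p}\Big)^{-1/2}.$$
The last step removes the conditioning on $z$ and integrates it out given $z'$. The right side is bounded. By Cauchy–Schwarz, events whose null probability tends to zero also have probability tending to zero under the alternative. ∎

### A.5 Proof of Proposition 1

Under $\mathcal H_m$, the statistic $S$ is unchanged if $D$ is formed from $\epsilon$ in place of $\mathbf Y$. Swapping all held-out pairs in one cluster negates that cluster's columns of $D$ and leaves $w$ unchanged. Hence $(w,D)$ has the same law as $(w,D\Xi)$, where $\Xi$ is diagonal with one independent uniform sign $\xi_C$ for each cluster.

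Fix $w$ and $D\ne0$, and let $(u,x)$ be a top singular pair of $D$. Then
$$\|D\Xi(I-P_w)\|^2\ge\|u^\top D\Xi(I-P_w)\|^2=\|D\|^2\big(1-\|P_w\Xi x\|^2\big).$$
Since $\|D\Xi H\|\le\|D\|$, the statistic computed from $D\Xi$ satisfies
$$S\le\Big\|\sum_C\xi_Ca_C\Big\|^2,\qquad a_C=P_wx_C,$$
where $x_C$ is $x$ with the entries outside $C$ set to zero. Moreover $\sum_C\|a_C\|^2\le\Lambda_m$.

Let $g$ be a standard Gaussian vector. Then
$$\mathbb Ee^{S/(4\Lambda_m)}\le\mathbb E\exp\Big(\frac{\sum_C\xi_C\langle g,a_C\rangle}{\sqrt{2\Lambda_m}}\Big)\le\mathbb E\exp\Big(\frac{\sum_C\langle g,a_C\rangle^2}{4\Lambda_m}\Big)\le\mathbb Ee^{g_1^2/4}=\sqrt2 .$$
The second inequality uses $\cosh t\le e^{t^2/2}$, and the third is Jensen's inequality with weights proportional to $\|a_C\|^2$. Markov's inequality completes the proof. ∎
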